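\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{array}
\usepackage{tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{43 Additions Suffice for \(3\times3\) Matrix Multiplication\\
with 23 Products over Commutative Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We multiply two \(3\times3\) matrices over any commutative ring with 23
multiplications and 43 additions, for a total of 66 operations. The circuit
uses no division, no multiplication by constants, and no change of basis.
The best counts previously reported for 23 multiplications are 55 additions,
or 51 when basis changes are not charged. Those counts hold over all
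associative rings. Ours holds over a noncommutative ring provided the
entries in one column of the left matrix commute with the entries in the
matching row of the right matrix; with no commutation hypothesis, we do not
lower 55. The products are a variant of those of Winograd, Waksman, and
Rosowski. We prove that 43 is the exact minimum for our 23 products in the
three-stage straight-line model. We also give a schedule with 21
multiplications and 62 additions over commutative rings. All proofs can be
checked by hand.

\medskip
\noindent\textbf{Keywords.}
Fast matrix multiplication; commutative algorithms; additive complexity;
straight-line programs; transposition principle.
\end{abstract}

\section{Introduction}

Fast matrix multiplication, beginning with Strassen~\cite{strassen}, saves
multiplications at the price of extra additions. For \(3\times3\) matrices
the defining formula takes 27 multiplications and 18 additions.
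Laderman~\cite{laderman} lowered the first number to 23, and a recent series
of papers asks how small the second can then be kept.

Stapleton reached 60 additions~\cite{stapleton}. M{\aa}rtensson, Stankovski
Wagner, and Stapleton reached 59~\cite{martensson}, Perminov
58~\cite{perminov}, and Sun 56~\cite{sun}. The present record, 55, was found
independently by Sidebottom~\cite{sidebottom55} and by Karunaratne and
Idamekorala~\cite{ki}. In the alternative-basis model of Karstadt and
Schwartz~\cite{karstadt}, which does not charge for converting the inputs
and output, Nielsen obtained 52~\cite{nielsen}. This was lowered to 51 by
Stapleton and Perminov~\cite{sp} and by Sidebottom~\cite{sidebottom51}.
Sidebottom's exhaustive computations show that no scheme in the
Heule--Kauers--Seidl database improves on either 55 or 51.

All of these algorithms are bilinear, and so they work over every
associative ring. We show that a small amount of commutativity removes
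twelve of the 55 additions.

\medskip
\noindent\textbf{Theorem 1.}
\textit{Let \(A=(a_{ij})\) and \(B=(b_{jk})\) be \(3\times3\) matrices over
an associative ring. Suppose that, for one given index \(j\),}
\begin{equation}
a_{ij}b_{jk}=b_{jk}a_{ij}\qquad(1\le i,k\le3).
\label{eq:commute}
\end{equation}
\textit{Then \(AB\) can be computed with 23 multiplications and 43
additions/subtractions. In particular, these counts suffice for any two
\(3\times3\) matrices over a commutative ring.}
\medskip

Table~\ref{tab:counts} shows where the additions are spent.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Stage & \cite{ki,sidebottom55}, no hypothesis &
Theorem 1, under \eqref{eq:commute}\\
\midrule
Left factors & 13 & 9\\
Right factors & 14 & 10\\
Output & 28 & 24\\
\midrule
\textbf{Additions} & \textbf{55} & \textbf{43}\\
Multiplications & 23 & 23\\
All operations & 78 & 66\\
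\bottomrule
\end{tabular}
\caption{Operation counts by stage.}
\label{tab:counts}
\end{table}

The way we save multiplications is classical. Winograd~\cite{winograd}
introduced products whose factors mix entries of \(A\) and \(B\).
Waksman's refinement~\cite{waksman} multiplies a \(3\times2\) matrix by a
\(2\times3\) matrix with 14 products if division by 2 is available, and
Rosowski~\cite{rosowski} removed the division. Nine further products then
give a \(3\times3\) algorithm with 23. Commutativity also allows 22 products
(Makarov~\cite{makarov}) and 21 (Rosowski~\cite{rosowski}).

That line of work minimizes multiplications, and we know of no addition
count below 55 stated in it. It nevertheless accounts for most of the gap in
Table~\ref{tab:counts}: we show in Section~\ref{sec:count} that Rosowski's
14 products can be scheduled to give 44 additions in all. Our contributions
are this comparison, a different choice of products that attains 43, and a
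matching lower bound for that choice.

Section~\ref{sec:model} describes the model. Section~\ref{sec:construction}
proves Theorem~1 and the lower bound. Section~\ref{sec:program} lists every
gate, and Section~\ref{sec:certificate} expands the products as a separate
check. Section~\ref{sec:further} treats recursion and the case of 21
products, both over commutative rings. Section~\ref{sec:ai} states how the
results were obtained and checked.

Theorem~1 does not give a 54-addition algorithm for unrestricted
noncommuting entries, and that problem remains open. In particular, the
circuit cannot be applied to general matrix blocks. The lower bound concerns
our 23 products only.

\section{Algebraic and cost conventions}
\label{sec:model}

Indices of matrix entries run from 1 to 3, and \(C=AB\) has entries
\[
c_{ik}=a_{i1}b_{1k}+a_{i2}b_{2k}+a_{i3}b_{3k}.
\]
Applying the same permutation to the columns of \(A\) and the rows of \(B\)
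leaves \(C\) unchanged. We may therefore take \(j=2\) in
\eqref{eq:commute}.

A \emph{linear program} is a sequence of gates, each of which adds or
subtracts two inputs or earlier values. Its cost is the number of gates. As
in~\cite{ki}, copying and negation are free, although the program in
Section~\ref{sec:program} never negates a value.

A \emph{three-stage circuit} consists of a linear program on the 18 entries
of \(A\) and \(B\), a layer that multiplies pairs of the resulting forms,
and a linear program on those products. We count the gates of both linear
programs. The only difference from the model of~\cite{ki} is that entries of
both matrices may occur in either factor of a product.

We use the transposition principle~\cite{burgisser} in the following form.
Suppose a linear program with \(n\) inputs, \(m\) nonzero outputs, and \(L\)
gates computes a linear map, and that every input and gate has a path to an
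output. Then the transposed map has a program with \(L+m-n\) gates. Indeed,
reverse all wires. A value that was used \(d\) times becomes a signed sum of
\(d\) terms, at cost \(d-1\). There are \(L+n\) values and \(2L+m\) uses.

\section{From Winograd's identity to a 43-addition circuit}
\label{sec:construction}

\subsection{Shifted products along a path}

For ring elements \(\varphi\) and \(\psi\), Winograd's identity reads
\begin{equation}
(a_{i1}+\varphi)(a_{i2}+\psi)-\varphi\psi
=a_{i1}a_{i2}+a_{i1}\psi+\varphi a_{i2}.
\label{eq:winograd}
\end{equation}
It holds in every associative ring. We use it with four shifts
\((\varphi_t,\psi_t)\):
\[
\begin{array}{c|cccc}
t&0&1&2&3\\
\hline
\varphi_t&-b_{21}&0&b_{22}&b_{22}+b_{23}\\
\psi_t&-b_{11}-b_{12}-b_{13}&-b_{12}-b_{13}&-b_{13}&0
\end{array}
\]
Consecutive shifts satisfy
\begin{equation}
\varphi_k-\varphi_{k-1}=b_{2k},\qquad
\psi_k-\psi_{k-1}=b_{1k}\qquad(k=1,2,3).
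\label{eq:steps}
\end{equation}
For \(1\le i\le3\) and \(0\le t\le3\), put
\[
P_{it}=(a_{i1}+\varphi_t)(a_{i2}+\psi_t),\qquad
H_{it}=P_{it}-\varphi_t\psi_t.
\]
By \eqref{eq:winograd} and \eqref{eq:steps},
\begin{equation}
H_{ik}-H_{i,k-1}+a_{i3}b_{3k}
=a_{i1}b_{1k}+b_{2k}a_{i2}+a_{i3}b_{3k}.
\label{eq:output}
\end{equation}
The right side equals \(c_{ik}\) exactly when \(a_{i2}\) and \(b_{2k}\)
commute.

The corrections \(\varphi_t\psi_t\) are the same for all three rows, and
those with \(t=1\) and \(t=3\) vanish. The other two are supplied by
\[
N=b_{21}(b_{11}+b_{12}+b_{13})=\varphi_0\psi_0,\qquad
N'=b_{22}b_{13}=-\varphi_2\psi_2.
\]
We thus need the twelve products \(P_{it}\), the two products \(N,N'\), and
the nine products \(a_{i3}b_{3k}\). This makes 23.

\subsection{Counting the gates}
\label{sec:count}

Fix a row \(i\). The left factor of \(P_{i1}\) is the input \(a_{i1}\). By
\eqref{eq:steps}, the other three left factors follow from it at one gate
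each. Likewise, the right factor of \(P_{i3}\) is the input \(a_{i2}\), and
the other three right factors cost one gate each. The three rows use 18
gates.

Among the factors of the other eleven products, only
\(b_{11}+b_{12}+b_{13}\) is not an input. Cancellation produces it in a
single gate from a form that is already available:
\[
b_{11}+b_{12}+b_{13}=a_{12}-(a_{12}+\psi_0).
\]
The first stage therefore has 19 gates.

In the last stage, each row uses two gates for \(H_{i0}=P_{i0}-N\) and
\(H_{i2}=P_{i2}+N'\). The values \(H_{i1}=P_{i1}\) and \(H_{i3}=P_{i3}\) are
free. Each of the row's three outputs takes two more gates, by
\eqref{eq:output}. The total is
\[
19+3(2+6)=43,
\]
which proves Theorem~1.\hfill\(\square\)

\medskip
For comparison, Rosowski's 14 products~\cite{rosowski} correspond, up to
sign, to the shifts
\[
(0,b_{11}),\quad(-b_{21},0),\quad
(b_{22},b_{11}+b_{12}),\quad(b_{23},b_{11}+b_{13}).
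\]
These form a star: each column of the output is obtained by comparing one
shift with the first. Each row again takes six input gates and eight output
gates. The corrections, however, need the two additional forms
\(b_{11}+b_{12}\) and \(b_{11}+b_{13}\), which gives 44. Arranging the
shifts in a path, with the two zeros at nonadjacent positions, leaves only
one such form.

\subsection{Why 43 is optimal for these products}

\noindent\textbf{Proposition 2.}
\textit{Every three-stage circuit that computes \(AB\) over the commutative
polynomial ring \(\mathbb Z[a_{ij},b_{jk}]\), and whose products are up to
sign the 23 products above, has at least 19 gates in its first stage and at
least 24 in its last.}
\medskip

By unique factorization, each product determines its two linear factors up
to order and sign. The factors include the nine forms \(a_{i1}+\varphi_t\)
with \(t\ne1\), the nine forms \(a_{i2}+\psi_t\) with \(t\ne3\), and
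\(b_{11}+b_{12}+b_{13}\). Up to sign, these 19 forms differ from each other
and from the inputs. Each needs its own gate.

Next, the 23 products are linearly independent. In a vanishing linear
combination, inspect the monomials
\[
a_{i1}b_{11},\quad a_{i1}b_{12},\quad a_{i1}b_{13},\quad a_{i1}a_{i2}
\]
in this order. They show successively that \(P_{i0},P_{i1},P_{i2},P_{i3}\)
have coefficient zero. No two of the remaining products share a monomial.
Hence the last stage must compute the linear map specified by
\eqref{eq:output}.

Consider the transpose of that map, with an input \(e_{ik}\) for each entry
\(c_{ik}\). Apart from signed inputs, its outputs are eight forms, which we
call targets:
\[
e_{i1}-e_{i2},\quad e_{i2}-e_{i3}\quad(i=1,2,3),\qquad
K=\sum_{i=1}^3e_{i1},\qquad K'=\sum_{i=1}^3(e_{i2}-e_{i3}).
\]
They belong to \(P_{i1}\), \(P_{i2}\), \(N\), and \(N'\), respectively. We
claim that computing them takes at least ten gates.

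The \emph{part of a form in row \(i\)} consists of its terms in
\(e_{i1},e_{i2},e_{i3}\). Call a form \emph{local} if only one of its parts
is nonzero. The inputs and the first six targets are local. In every row,
the parts of \(K\) and \(K'\) are linearly independent.

Suppose nine gates suffice. Choose one gate for each target, allowing a
change of sign. At most one gate is left over; if there is one, call its
value \(g\). The form \(K\) is not a signed sum of two local forms, since it
is nonzero in all three rows. It is not a signed sum of \(K'\) and a local
form, since \(K\pm K'\) is also nonzero in all three rows. Nor is it a
multiple of \(K'\). So the leftover gate exists and is an operand of the
gate for \(K\). The same argument applies to \(K'\).

Thus \(g\) is computed before both \(K\) and \(K'\). Its operands are local,
so \(g\) vanishes in some row \(r\). Write \(X\) for whichever of \(K,K'\)
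is computed first and \(Y\) for the other. Besides \(g\), the gate for \(X\)
has an operand that is nonzero in row \(r\), and this operand must be local.
Hence \(g\) agrees with \(\pm X\) outside row \(r\).

The other operand of the gate for \(Y\) is also nonzero in row \(r\). It is
either local or equal to \(\pm X\). In the first case \(Y\) agrees with
\(\pm X\) outside row \(r\). In the second it agrees with \(\pm X\) in row
\(r\). Both contradict the independence of the parts of \(K\) and \(K'\),
and the claim follows.

Finally, take a last stage with \(L\) gates, after deleting any that lead to
no output. All 23 products occur in \eqref{eq:output}, so transposition
gives a program for the targets with \(L+9-23\) gates. Therefore
\(L-14\ge10\), that is, \(L\ge24\).\hfill\(\square\)

\section{The full straight-line program}
\label{sec:program}

In each table, evaluate the columns from left to right and each column from
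top to bottom.

\subsection{Input network}

\begin{center}
\small
\begin{tabularx}{\textwidth}{@{}YY@{}}
\toprule
Left factors (9 gates) & Right factors (10 gates)\\
\midrule
\(u_1=a_{11}-b_{21}\) & \(v_1=a_{12}-b_{13}\)\\
\(u_2=a_{11}+b_{22}\) & \(v_2=v_1-b_{12}\)\\
\(u_3=u_2+b_{23}\) & \(v_3=v_2-b_{11}\)\\
\(u_4=a_{21}-b_{21}\) & \(v_4=a_{22}-b_{13}\)\\
\(u_5=a_{21}+b_{22}\) & \(v_5=v_4-b_{12}\)\\
\(u_6=u_5+b_{23}\) & \(v_6=v_5-b_{11}\)\\
\(u_7=a_{31}-b_{21}\) & \(v_7=a_{32}-b_{13}\)\\
\(u_8=a_{31}+b_{22}\) & \(v_8=v_7-b_{12}\)\\
\(u_9=u_8+b_{23}\) & \(v_9=v_8-b_{11}\)\\
& \(v_{10}=a_{12}-v_3\)\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Product layer}

The two shared products are
\[
M_0=b_{21}v_{10},\qquad M_1=b_{22}b_{13}.
\]
Each row of the output has seven more. Over a noncommutative ring the
factors must be taken in the printed order.
\begin{center}
\small
\begin{tabularx}{\textwidth}{@{}YYY@{}}
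\toprule
Row 1 & Row 2 & Row 3\\
\midrule
\(M_2=u_1v_3\) & \(M_9=u_4v_6\) & \(M_{16}=u_7v_9\)\\
\(M_3=a_{11}v_2\) & \(M_{10}=a_{21}v_5\) & \(M_{17}=a_{31}v_8\)\\
\(M_4=u_2v_1\) & \(M_{11}=u_5v_4\) & \(M_{18}=u_8v_7\)\\
\(M_5=u_3a_{12}\) & \(M_{12}=u_6a_{22}\) & \(M_{19}=u_9a_{32}\)\\
\(M_6=a_{13}b_{31}\) & \(M_{13}=a_{23}b_{31}\) & \(M_{20}=a_{33}b_{31}\)\\
\(M_7=a_{13}b_{32}\) & \(M_{14}=a_{23}b_{32}\) & \(M_{21}=a_{33}b_{32}\)\\
\(M_8=a_{13}b_{33}\) & \(M_{15}=a_{23}b_{33}\) & \(M_{22}=a_{33}b_{33}\)\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Output network}

\begin{center}
\small
\begin{tabularx}{\textwidth}{@{}YYY@{}}
\toprule
Row 1 (8 gates) & Row 2 (8 gates) & Row 3 (8 gates)\\
\midrule
\(w_1=M_2-M_0\) & \(w_6=M_9-M_0\) & \(w_{11}=M_{16}-M_0\)\\
\(w_2=M_4+M_1\) & \(w_7=M_{11}+M_1\) & \(w_{12}=M_{18}+M_1\)\\
\(w_3=M_3-w_1\) & \(w_8=M_{10}-w_6\) & \(w_{13}=M_{17}-w_{11}\)\\
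\(w_4=w_2-M_3\) & \(w_9=w_7-M_{10}\) & \(w_{14}=w_{12}-M_{17}\)\\
\(w_5=M_5-w_2\) & \(w_{10}=M_{12}-w_7\) & \(w_{15}=M_{19}-w_{12}\)\\
\(c_{11}=w_3+M_6\) & \(c_{21}=w_8+M_{13}\) & \(c_{31}=w_{13}+M_{20}\)\\
\(c_{12}=w_4+M_7\) & \(c_{22}=w_9+M_{14}\) & \(c_{32}=w_{14}+M_{21}\)\\
\(c_{13}=w_5+M_8\) & \(c_{23}=w_{10}+M_{15}\) & \(c_{33}=w_{15}+M_{22}\)\\
\bottomrule
\end{tabularx}
\end{center}

The tables contain \(9+10+24=43\) additions and subtractions.

\section{The 23-product certificate}
\label{sec:certificate}

We now check the printed program directly, keeping the order of all factors.
The three rows perform the same computation, so it is enough to expand the
first. Write \(x=a_{11}\), \(y=a_{12}\), and \(s=b_{11}+b_{12}+b_{13}\).
Then \(v_{10}=s\), \(M_0=b_{21}s\), \(M_1=b_{22}b_{13}\), and
\begin{alignat*}{2}
M_2&=(x-b_{21})(y-s)&&=xy-xs-b_{21}y+b_{21}s,\\
M_3&=x(y-b_{12}-b_{13})&&=xy-xb_{12}-xb_{13},\\
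M_4&=(x+b_{22})(y-b_{13})&&=xy-xb_{13}+b_{22}y-b_{22}b_{13},\\
M_5&=(x+b_{22}+b_{23})y&&=xy+b_{22}y+b_{23}y.
\end{alignat*}
The first two output gates remove the terms that involve only \(B\):
\[
w_1=xy-xs-b_{21}y,\qquad w_2=xy-xb_{13}+b_{22}y.
\]
The next three remove \(xy\):
\[
w_3=xb_{11}+b_{21}y,\qquad
w_4=xb_{12}+b_{22}y,\qquad
w_5=xb_{13}+b_{23}y.
\]
Over an arbitrary associative ring, the value returned in position
\((i,k)\) is therefore
\[
(AB)_{ik}+(b_{2k}a_{i2}-a_{i2}b_{2k}).
\]
So the nine relations \eqref{eq:commute} with \(j=2\) are necessary as well
as sufficient for this program to return \(AB\). They hold, for example,
when the second row of \(B\) is central and the other fifteen entries are
arbitrary.

\section{Two further counts over commutative rings}
\label{sec:further}

\subsection{Recursive multiplication}

When the scalars commute, the circuit can be used at the lowest level of a
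recursion.

\medskip
\noindent\textbf{Corollary 3.}
\textit{For \(d\ge1\), two \(3^d\times3^d\) matrices over a commutative ring
can be multiplied with \(23^d\) multiplications and}
\[
S_d=\frac{1097\cdot23^{d-1}-55\cdot9^d}{14}
\]
\textit{additions/subtractions, without a change of basis.}
\medskip

Theorem~1 gives \(S_1=43\). For \(d\ge2\) we use the main theorem
of~\cite{ki}, by which 23 multiplications and 55 additions suffice for the
\(3\times3\) product over every associative ring. Applying it to blocks of
order \(3^{d-1}\) gives \(S_d=23S_{d-1}+55\cdot9^{d-1}\). The formula
follows by induction.\hfill\(\square\)

\medskip
Plain recursion with a 51-addition kernel takes
\((1173\cdot23^{d-1}-51\cdot9^d)/14\) additions before its basis changes are
counted. This exceeds \(S_d\) for every \(d\ge1\). Corollary~3 is not an
asymptotic record, since the sparse decompositions of Beniamini and
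Schwartz~\cite{beniamini} have a smaller leading coefficient.

\subsection{Twenty-one products}

The next count uses a signed form of Rosowski's 21-product
algorithm~\cite{rosowski}. The signs are chosen so that only the differences
of its three correction terms matter.

\medskip
\noindent\textbf{Proposition 4.}
\textit{Two \(3\times3\) matrices over a commutative ring can be multiplied
with 21 multiplications and 62 additions/subtractions.}
\medskip

Read indices modulo 3, and let \((a_1,a_2,a_3)\) be a row of \(A\). For
\(k=1,2,3\), put
\[
x_k=a_{k-1}-b_{k,k-1},\quad
y_k=a_{k+1}+b_{k,k+1},\quad
n_k=b_{k,k-1}b_{k-1,k},\quad
q_k=x_ky_{k-1}+n_k.
\]
Expansion gives
\[
q_k=a_kx_k+a_{k-1}b_{k-1,k},\qquad
q_{k+1}=a_ky_k-a_{k+1}b_{k+1,k}.
\]
Hence the \(k\)th entry in the corresponding row of \(AB\) is
\begin{equation}
q_k-q_{k+1}+a_k(b_{kk}-x_k+y_k).
\label{eq:21}
\end{equation}
There are six products per row and three shared products \(n_k\), so 21 in
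all.

Expression \eqref{eq:21} is unchanged if every \(q_k\) is replaced by
\(q_k-n_3\). Compute \(n_1-n_3\) and \(n_2-n_3\) once. Each row then needs
six gates for the \(x_k\) and \(y_k\), six for the forms
\(b_{kk}-x_k+y_k\), two for \(q_1-n_3\) and \(q_2-n_3\), and six to assemble
\eqref{eq:21}. The value \(q_3-n_3=x_3y_2\) needs no gate. The total is
\(2+3\cdot20=62\).\hfill\(\square\)

\section{Statement on AI authorship and verification}
\label{sec:ai}

An AI system derived the schedules and wrote this paper. No program was run
and no formal verification was carried out. Theorem~1 rests on identity
\eqref{eq:output} and the printed gate list, which
Section~\ref{sec:certificate} checks by expansion. The only earlier result
used without proof is the 55-addition theorem, and it enters only in
Corollary~3.

\end{document}
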